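# CONVERGENCE OF THE OBJECTIVE VECTORS IN THE WARM-STARTED PENALTY METHOD FOR CONVEX OR DEFINABLE MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exterior penalty method for the multiobjective optimization problem when each penalized problem is solved by an arbitrary descent procedure, started at the solution of the preceding one. Suppose that the data are convex, that the penalized objectives are bounded below, and that the ratios of consecutive penalty parameters are bounded. We prove that the whole sequence of objective vectors then converges. No fixed scalarization, constraint qualification or error bound is needed. If the objectives are also strictly convex and coercive, the points themselves converge to one weak efficient solution. Bounded ratios are necessary for convergence on all such convex problems. For smooth coercive convex data and slowly growing parameters, one gradient step per penalized problem is enough. For continuous nonconvex data convergence can fail, but it holds for coercive data definable in an o-minimal structure.

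*2020 Mathematics Subject Classification:* 90C29, 90C25, 65K05.

*Keywords and phrases:* multiobjective optimization, penalty function, warm start, weak efficient solution, convergence of the whole sequence.

## 1. Introduction

An exterior penalty method replaces the objective $f$ of a constrained problem by $f+t_nP$, where $P$ measures infeasibility and $t_n\to+\infty$. Traditionally, each of these problems is solved starting from the solution of the preceding one [7]. With one objective, the optimal values are monotone and so have a limit. With several objectives, every penalized problem has a whole front of solutions, and the method might move along these fronts forever.

Penalty methods for multiobjective problems have been analysed by several authors (see, for instance, [3, 9, 12, 14, 15, 21]). Luong and An [15] add the same term $t_nP$ to every objective. They prove that cluster points of weak efficient solutions of the penalized problems are weak efficient for the original problem, and that cluster points exist for differentiable convex coercive data. Such results allow different cluster points to represent entirely different trade-offs. In [9], and in [10] for barrier functions, all subproblems are scalarized by one auxiliary function fixed in advance. Convergence of the whole sequence is then derived from uniqueness of the minimizer of the scalarized problem (see [10, Corollary 4.3]). The remark that it is natural to start each subproblem at the previous iterate appears in [10, Section 3.2].

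We show that this warm start can replace the fixed scalarization. Apart from its accuracy, we ask only that the solver increase none of the current penalized objectives, a property of descent methods such as [8, 11]. We prove the following.

1. If the data are convex, the penalized objectives are bounded below, and $t_{n+1}\le\rho t_n$, then the objective vectors converge. The subproblems may be solved inexactly, subject to a summability condition. For strictly convex coercive objectives the points converge too (Theorem 3.4).
2. In the same setting, with $r$ objectives and exact solutions, no objective can later deteriorate by more than a multiple of $\rho^{2^{r-1}}$ times the gap between the penalized and original fronts, up to logarithms (Theorem 3.5). The exponent $2^{r-1}$ is optimal for $r\ge2$ (Example 3.11).
3. For coercive convex data with Lipschitz gradients, one projected gradient step per parameter suffices, for instance with $t_n=n^\alpha$, $0<\alpha<1$ (Theorem 3.6).
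4. A parameter sequence guarantees the convergence in item 1 if and only if $\sup_n t_{n+1}/t_n<\infty$ (Theorem 3.8).
5. For nonsmooth nonconvex data, the direction proposed at the end of [15], convergence can fail (Example 3.9). With bounded ratios and exact solutions, it holds for continuous coercive definable data (Theorem 3.7).

The difficulty is that each increase of $t_n$ raises all the penalized objectives, and the solver may use this slack to move along the front. We must show that the total slack is finite, although the fronts may converge very slowly. For definable data we adapt the curve selection argument of Kurdyka [13] (see also [5]). General convex functions lack the regularity behind that argument [2]. For them we prove an inequality for increasing families of convex functions, and apply it separately at each scale of the weights. The inequality is related in spirit to length estimates for descent curves [4, 16], but those estimates are not used. For one objective, schemes that increase the penalty during the descent are studied in [1, 18].

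Section 2 fixes the notation and collects the tools. Section 3 contains the estimates, the convergence theorems and the examples. Section 4 is a conclusion.

## 2. Preliminaries

Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^r$ and
$$\Delta=\{\lambda\in\mathbb R^r:\lambda\ge0,\ \langle\lambda,\mathbf 1\rangle=1\}.$$
The symbol $C_r$ denotes a positive constant depending only on $r$, which may change from line to line.

Throughout, $K\subset\mathbb R^k$ is closed, $D\subset K$ is nonempty, and $f=(f_1,\dots,f_r):K\to\mathbb R^r$ is continuous. The original problem is
$$\mathrm{MOP}(D,f):\qquad \min_{x\in D}f(x).$$

**Definition 2.1.** A point $x\in D$ is a *weak efficient solution* of $\mathrm{MOP}(D,f)$ if no $y\in D$ satisfies $f(y)<f(x)$. It is a *local weak efficient solution* if no $y\in D$ in some neighbourhood of $x$ does so.

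**Definition 2.2.** A *penalty function* is a continuous function $P:K\to[0,\infty)$ whose zero set is $D$. For $t>0$, the *penalized problem* is $\mathrm{MOP}(K,f^{(t)})$, where $f^{(t)}=f+tP\mathbf 1$. The data are called *convex* if $K$, $P$ and all $f_i$ are convex.

We write $S$ and $S(t)$ for the sets of weak efficient solutions of the original and penalized problems. We use two conditions, of boundedness and of coercivity.

**(B)** For some $\tau>0$, each $f_i^{(\tau)}$ is bounded below on $K$.

**(C)** For some $\tau>0$, each $f_i^{(\tau)}$ has bounded sublevel sets on $K$.

Condition (C) implies (B). Under (C) we fix $a\in D$ and consider the compact set
$$X=\bigcup_{i=1}^r\{x\in K:f_i^{(\tau)}(x)\le f_i(a)\}.$$

Our starting point is the following result.

**Theorem 2.3** ([15, Theorem 3.5]). *Let the data be convex and differentiable. Suppose that $K$ is bounded, or that for some $a\in D$ and all $i$,*
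$$\lim_{\|y\|\to\infty,\ y\in K}\langle\nabla f_i(y),y-a\rangle>0.$$
*If $t_n\uparrow\infty$ and $x^{(n)}\in S(t_n)$, then $\{x^{(n)}\}$ has cluster points, and they all lie in $S$.*

These hypotheses imply (C), since each convex function $f_i$ then tends to $+\infty$ along every ray in $K$ issuing from $a$.

We need the following case of the minimax theorem.

**Theorem 2.4** ([19]). *Let $K$ be convex, and let $\Phi:K\times\Delta\to\mathbb R$ be continuous, convex in its first argument and concave in its second. Then $\inf_K\max_\Delta\Phi=\max_\Delta\inf_K\Phi$.*

The word *definable* refers to a fixed o-minimal expansion of the real field [6]. Semialgebraic data are definable, as are data built from these with $\exp$ and $\log$. Sets described by first-order formulas in definable data are definable. This notion is used only in Theorem 3.7.

**Theorem 2.5** ([6]). *A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on $[T_0,\infty)$ is monotone and of class $C^1$ on some interval $[T,\infty)$.*

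We describe the fronts by the scalarization of Pascoletti and Serafini [17] and by weighted sums. For $z\in\mathbb R^r$ and $\lambda\in\Delta$, put
$$\varphi_t(z)=\inf_{x\in K}\max_i\big(f_i^{(t)}(x)-z_i\big),\qquad v_t(\lambda)=\inf_{x\in K}\langle\lambda,f^{(t)}(x)\rangle .$$
Define $\varphi_\infty$ and $v_\infty$ in the same way, with $D$ and $f$ in place of $K$ and $f^{(t)}$. The *gap* between the fronts is
$$\gamma(t)=\sup_{z\in\mathbb R^r}\big(\varphi_\infty(z)-\varphi_t(z)\big).$$
The accuracy of a point $x\in K$ is measured by the merit function of [20],
$$\omega_t(x)=\sup_{y\in K}\min_i\big(f_i^{(t)}(x)-f_i^{(t)}(y)\big)=-\varphi_t\big(f^{(t)}(x)\big).$$
It is nonnegative, and it vanishes exactly on $S(t)$.

**Lemma 2.6.** *Assume (B), and let $\tau\le t<\infty$.*

1. *The function $\varphi_t$ is finite, $1$-Lipschitz and nondecreasing in $t$. Moreover, $\varphi_t\le\varphi_\infty$ and $\gamma(t)<\infty$.*
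2. *The function $v_t$ is finite, concave, upper semicontinuous and nondecreasing in $t$. Moreover, $v_t\le v_\infty\le v_t+\gamma(t)$.*
3. *For convex data, $\varphi_t(z)=\max_{\lambda\in\Delta}\big(v_t(\lambda)-\langle\lambda,z\rangle\big)$.*
4. *Under (C), $\gamma(t)\to0$ as $t\to\infty$.*

**Proof.** For any $a\in D$ we have $\gamma(t)\le\max_i\big(f_i(a)-\inf_Kf_i^{(\tau)}\big)$. If $x\in K$ and $z=f^{(t)}(x)$, then $\varphi_t(z)\le0$, and hence
$$v_\infty(\lambda)-\langle\lambda,z\rangle\le\varphi_\infty(z)\le\gamma(t).$$
Since $x$ is arbitrary, $v_\infty\le v_t+\gamma(t)$. The other assertions in (1) and (2) follow directly from the definitions. For (3), apply Theorem 2.4 to $\langle\lambda,f^{(t)}(x)-z\rangle$.

If (4) fails, there are $\delta>0$, $s_n\to\infty$, $y^{(n)}\in K$ and $z^{(n)}\in\mathbb R^r$ with
$$\max_i\big(f_i^{(s_n)}(y^{(n)})-z_i^{(n)}\big)<\varphi_\infty(z^{(n)})-\delta .$$
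Then no $x\in D$ satisfies $f(x)\le f^{(s_n)}(y^{(n)})+\delta\mathbf 1$. Taking $x=a$ shows that $y^{(n)}\in X$ for large $n$, and that $s_nP(y^{(n)})$ is bounded. So $\{y^{(n)}\}$ has a cluster point $x\in D$. By continuity, $f(x)\le f(y^{(n)})+\delta\mathbf 1$ for some $n$, a contradiction. □

## 3. The Multiobjective Optimization Problem and the Warm-Started Penalty Method

We begin by defining the method and estimating the slack that it creates.

### 3.1. The warm-started sequences

Let $0<t_1<t_2<\cdots$ tend to $+\infty$.

**Definition 3.1.** A sequence $\{x^{(n)}\}\subset K$ is *warm-started* if
$$f^{(t_{n+1})}(x^{(n+1)})\le f^{(t_{n+1})}(x^{(n)})\qquad\text{for all }n. \tag{3.1}$$
It is *exact* if $x^{(n)}\in S(t_n)$ for all $n$.

Exact warm-started sequences exist when (C) holds and $t_1\ge\tau$. Indeed, one may obtain $x^{(n+1)}$ by minimizing $\sum_if_i^{(t_{n+1})}$ over the compact set of points allowed by (3.1). Our results apply to every other choice as well.

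For a warm-started sequence we write
$$z^{(n)}=f^{(t_n)}(x^{(n)}),\quad p_n=P(x^{(n)}),\quad \omega_n=\omega_{t_n}(x^{(n)}),\quad \theta_n=\frac{t_{n+1}-t_n}{t_n},$$
$$b_n=(t_{n+1}-t_n)p_n,\qquad B_N=\sum_{n=1}^Nb_n,\qquad E_N=\sum_{n=1}^N\theta_n\omega_n .$$
Condition (3.1) reads $z^{(n+1)}\le z^{(n)}+b_n\mathbf 1$. Thus $b_n$ is the slack created at step $n$, and
$$w^{(n)}:=z^{(n)}-B_{n-1}\mathbf 1\quad\text{satisfies}\quad w^{(1)}\ge w^{(2)}\ge\cdots. \tag{3.2}$$
Using $x^{(n)}$ in the infimum that defines $\varphi_s$, we also get
$$\varphi_s(z^{(n)})\le-(t_n-s)p_n\qquad(s>0). \tag{3.3}$$
Suppose that (B) holds and the sequence is exact. Then $\varphi_\infty(z^{(n)})\ge\varphi_{t_n}(z^{(n)})=0$, so (3.3) with $s=t_n/2$ gives
$$t_np_n\le2\gamma(t_n/2)\qquad(t_n\ge2\tau). \tag{3.4}$$

Our aim is to show that $\sum b_n<\infty$. For $t_n=2^n$, this follows from (3.4) if $\gamma$ decays like a power of $t$. Convexity provides no such rate. For example, if $K=[0,1/2]$, $D=\{0\}$, $f(x)=-x$ and $P(x)=e^{-1/x}$ for $x>0$, then $\gamma(t)\ge1/(2\ln t)-1/t$ for large $t$. The next two lemmas require no rate at all.

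**Lemma 3.2.** *Let $c\in\mathbb R^r$, $c>0$. Let $\Lambda\subset\{\lambda:0\le\lambda\le c\}$ be a nonempty compact convex set of dimension at most $m$, where $0\le m\le r-1$. Let*
$$u_0\le u_1\le\dots\le u_N\le u_0+h$$
*be finite, concave, upper semicontinuous functions on $\Lambda$, where $h\ge0$ is a constant. Put*
$$\phi_n(z)=\max_{\lambda\in\Lambda}\big(u_n(\lambda)-\langle\lambda,z\rangle\big).$$
*Then, for all vectors $y^{(1)}\ge\dots\ge y^{(N)}$ and all $\varepsilon\in(0,1]$,*
$$\sum_{n=1}^N\big(\phi_n(y^{(n)})-\phi_{n-1}(y^{(n)})\big)\le\varepsilon\langle c,y^{(1)}-y^{(N)}\rangle+C_r\,\varepsilon^{1-2^m}h. \tag{3.5}$$

**Proof.** We use induction on $m$, enlarging the constant at each of the at most $r-1$ steps. If $\Lambda$ is a single point $\lambda$, the sum equals $u_N(\lambda)-u_0(\lambda)\le h$. This covers $m=0$.

Suppose that $\Lambda$ is not a point. Put $L=\langle c,y^{(1)}-y^{(N)}\rangle$ and $Q=\lceil4/\varepsilon\rceil$. For each coordinate $\lambda_i$ that is not constant on $\Lambda$, divide its range into $Q$ equal intervals. For each of the $Q-1$ interior division points $\beta$, form the section $\Lambda\cap\{\lambda_i=\beta\}$.

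This gives at most $4r/\varepsilon$ nonempty compact convex sets $\Lambda_j$, each of dimension at most $m-1$. Let $W$ be their union. Define $\phi_n^j$ and $\psi_n$ like $\phi_n$, with $\Lambda_j$ and $W$ respectively in place of $\Lambda$. Thus $\psi_n=\max_j\phi_n^j$.

We claim that $g_n=\phi_n-\psi_n$ satisfies
$$|g_n(z)-g_n(z')|\le\frac1Q\sum_{i=1}^rc_i|z_i-z_i'|. \tag{3.6}$$
The functions $\phi_n$ and $\psi_n$ are convex and Lipschitz, so both are differentiable at almost every $z$. Fix such a $z$. The negative of any maximizer is a subgradient. Hence the maximizers $\lambda\in\Lambda$ for $\phi_n(z)$ and $\mu\in W$ for $\psi_n(z)$ are unique, and $\nabla g_n(z)=\mu-\lambda$.

By concavity, $u_n-\langle\cdot,z\rangle\ge\psi_n(z)$ on the segment $[\lambda,\mu]$. So $\mu$ is the only point of $W$ on this segment. If $|\lambda_i-\mu_i|>c_i/Q$, an interior division point would lie strictly between $\lambda_i$ and $\mu_i$, and the segment would contain a second point of $W$. Therefore $|\partial_ig_n|\le c_i/Q$ almost everywhere. Since $g_n$ is Lipschitz, (3.6) follows.

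By (3.6) and the monotonicity of the $y^{(n)}$,
$$\begin{aligned}
\sum_{n=1}^N\big(g_n(y^{(n)})-g_{n-1}(y^{(n)})\big)
&=g_N(y^{(N)})-g_0(y^{(1)})+\sum_{n=1}^{N-1}\big(g_n(y^{(n)})-g_n(y^{(n+1)})\big)\\
&\le g_N(y^{(1)})-g_0(y^{(1)})+2L/Q\\
&\le h+\varepsilon L/2 .
\end{aligned}$$
The last step uses $\phi_N\le\phi_0+h$ and $\psi_N\ge\psi_0$.

All the differences $\phi_n^j-\phi_{n-1}^j$ are nonnegative, so $\psi_n-\psi_{n-1}\le\sum_j(\phi_n^j-\phi_{n-1}^j)$. We apply the induction hypothesis to each $\Lambda_j$, with $\varepsilon^2/(8r)$ in place of $\varepsilon$. This gives
$$\sum_{n=1}^N\big(\psi_n(y^{(n)})-\psi_{n-1}(y^{(n)})\big)\le\frac{4r}{\varepsilon}\Big(\frac{\varepsilon^2}{8r}L+C_r\,\varepsilon^{2-2^m}h\Big)\le\frac{\varepsilon L}{2}+C_r\,\varepsilon^{1-2^m}h .$$
Adding the two estimates proves (3.5). □

We now bound the total slack. The solver can make large changes in an objective whose weight is small, so we group the steps according to the orders of magnitude of their weights.

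**Lemma 3.3.** *Let the data be convex and satisfy (B). Let $\{x^{(n)}\}$ be warm-started, with $t_1\ge2\tau$ and $t_{n+1}\le\rho t_n$ for all $n$. Put $R=\sum_i\big(z_i^{(1)}-\inf_Kf_i^{(\tau)}\big)$. Then, for all integers $N,J\ge1$,*
$$B_N\le15E_N+2^{-J}R+C_r\big(\rho J^{r-1}\big)^{2^{r-1}}\gamma(t_1/2). \tag{3.7}$$

**Proof.** *Step 1: one index for each doubling of the parameter.* Call $n\le N$ *accurate* if $\omega_n\le t_np_n/8$. For every other $n\le N$ we have $b_n=\theta_nt_np_n\le8\theta_n\omega_n$.

Put $s_j=2^jt_1$ for $j\ge-1$. Consider those $j\ge0$ for which some accurate $n$ satisfies $s_j\le t_n<s_{j+1}$. For each such $j$, let $n(j)$ be one of these accurate indices with the largest $p_n$. Set
$$a_j=s_jp_{n(j)},\qquad A=\sum_ja_j .$$
The increments $t_{n+1}-t_n$ with $s_j\le t_n<s_{j+1}$ have sum at most $2\rho s_j$. Hence
$$B_N\le2\rho A+8E_N,\qquad \omega_{n(j)}\le a_j/4. \tag{3.8}$$

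*Step 2: grouping by weights.* By Lemma 2.6(3), there are $\lambda^{(n)}\in\Delta$ with
$$v_{t_n}(\lambda^{(n)})-\langle\lambda^{(n)},z^{(n)}\rangle=-\omega_n. \tag{3.9}$$
The *type* of $n$ is the vector $c$ in which $c_i$ is the smallest of the numbers $1,2^{-1},\dots,2^{1-J}$ that is at least $\lambda_i^{(n)}$. Then
$$\lambda^{(n)}\le c\le2\lambda^{(n)}+2^{1-J}\mathbf 1. \tag{3.10}$$
Some coordinate of $c$ is at least $1/r$, and at most $r$ of the allowed values are that large. So there are at most $r^2J^{r-1}$ types. We group the indices $j$ by their parity and by the type of $n(j)$. There are at most $T=2r^2J^{r-1}$ groups.

*Step 3: the estimate for one group.* Let $j_1<\dots<j_I$ be a group, of type $c$. We apply Lemma 3.2 with $m=r-1$ and
$$\Lambda=\{\lambda\in\Delta:\lambda\le c\},\qquad u_0=v_{s_{j_1-1}},\qquad u_\nu=v_{s_{j_\nu+1}},\qquad y^{(\nu)}=w^{(n(j_\nu))}\quad(1\le\nu\le I).$$
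The $y^{(\nu)}$ are nonincreasing by (3.2), and Lemma 2.6(2) allows $h=\gamma(t_1/2)$.

Fix $\nu$, and write $j=j_\nu$ and $n=n(j)$. Since $\lambda^{(n)}\in\Lambda$ and $u_\nu\ge v_{t_n}$, relations (3.8) and (3.9) give
$$\phi_\nu(z^{(n)})\ge-\omega_n\ge-a_j/4 .$$
The indices in the group have equal parity, so $u_{\nu-1}\le v_{s_{j-1}}$. By Lemma 2.6(3) and (3.3),
$$\phi_{\nu-1}(z^{(n)})\le\varphi_{s_{j-1}}(z^{(n)})\le-a_j/2 .$$
As $\Lambda\subset\Delta$, the difference $\phi_\nu-\phi_{\nu-1}$ does not change when a multiple of $\mathbf 1$ is added to its argument. Consequently,
$$\phi_\nu(y^{(\nu)})-\phi_{\nu-1}(y^{(\nu)})\ge a_{j_\nu}/4. \tag{3.11}$$

Now let $n=n(j_1)$ and $n'=n(j_I)$. Since $t_{n'}\ge t_n$, we have $\langle\lambda^{(n)},z^{(n')}\rangle\ge v_{t_n}(\lambda^{(n)})$. Thus, by (3.9),
$$\langle\lambda^{(n)},w^{(n)}-w^{(n')}\rangle\le\omega_n+B_N\le A/4+B_N .$$
Also, by (3.2),
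$$\langle\mathbf 1,w^{(n)}-w^{(n')}\rangle\le\langle\mathbf 1,w^{(1)}-w^{(N)}\rangle\le R+rB_N .$$
Combining these with (3.10) and (3.8), and using $\rho>1$, we obtain
$$\langle c,y^{(1)}-y^{(I)}\rangle\le\frac A2+(r+2)B_N+2^{1-J}R\le7r\rho A+24rE_N+2^{1-J}R. \tag{3.12}$$

*Step 4: summation.* We insert (3.11) and (3.12) in (3.5) and sum over the groups:
$$\frac A4\le T\varepsilon\big(7r\rho A+24rE_N+2^{1-J}R\big)+C_rT\varepsilon^{1-2^{r-1}}\gamma(t_1/2).$$
Choose $\varepsilon=1/(56r\rho T)$. The term containing $A$ on the right is then $A/8$. Subtracting it and multiplying by $16\rho$ gives
$$2\rho A\le7E_N+2^{-J}R+C_r(\rho T)^{2^{r-1}}\gamma(t_1/2).$$
Together with (3.8), this proves (3.7). □

### 3.2. The convergence theorems

The following theorem is our main result. Condition (3.13) holds for every exact sequence.

**Theorem 3.4.** *Let the data be convex and satisfy (B), and let $\sup_nt_{n+1}/t_n<\infty$. Let $\{x^{(n)}\}$ be a warm-started sequence such that*
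$$\sum_{n=1}^\infty\frac{t_{n+1}-t_n}{t_n}\,\omega_{t_n}(x^{(n)})<\infty. \tag{3.13}$$
*Then the following hold.*

1. *The sequence $f(x^{(n)})$ converges to a vector $y^*$. Moreover, $t_nP(x^{(n)})\to0$ and $\sum_n\|z^{(n+1)}-z^{(n)}\|<\infty$.*
2. *No $x\in D$ satisfies $f(x)<y^*$. Every cluster point $\bar x$ of $\{x^{(n)}\}$ lies in $S$ and satisfies $f(\bar x)=y^*$.*
3. *Under (C), the sequence $\{x^{(n)}\}$ is bounded. If, in addition, all $f_i$ are strictly convex, it converges to a point of $S$.*

**Proof.** After discarding finitely many terms, we may assume that $t_1\ge2\tau$. Lemma 3.3 with $J=1$ shows that $\sum b_n<\infty$. By (B), the nonincreasing sequence $w^{(n)}$ is then bounded below. Hence $z^{(n)}=w^{(n)}+B_{n-1}\mathbf 1$ has summable increments and converges to some $y^*$.

By Lemma 2.6(1), the limit $\beta=\lim_{t\to\infty}\varphi_t(y^*)$ exists and is finite. The functions $\varphi_t$ are $1$-Lipschitz, so $\omega_n=-\varphi_{t_n}(z^{(n)})\to-\beta$. On the other hand,
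$$\sum_n\theta_n\ge\sum_n\ln(t_{n+1}/t_n)=\infty .$$
Thus (3.13) forces $\beta=0$. By (3.3),
$$0\le t_np_n\le-2\varphi_{t_n/2}(z^{(n)})\to-2\beta=0 .$$
Therefore $f(x^{(n)})=z^{(n)}-t_np_n\mathbf 1\to y^*$, which proves (1).

Since $\varphi_\infty(y^*)\ge\beta=0$, no $x\in D$ satisfies $f(x)<y^*$. By continuity, a cluster point $\bar x$ has $P(\bar x)=0$ and $f(\bar x)=y^*$. This proves (2).

Under (C), the inequality $f_1^{(\tau)}(x^{(n)})\le z_1^{(n)}$ shows that $\{x^{(n)}\}$ is bounded. Suppose that all $f_i$ are strictly convex. The midpoint $x$ of two distinct cluster points would lie in $D$ and satisfy $f(x)<y^*$, contrary to (2). So there is exactly one cluster point. □

Some additional hypothesis is needed for convergence of the points, because (3.1) does not restrict a variable on which $f$ and $P$ do not depend. The objectives in [15, Example 3.6] are strictly convex and coercive. In that example, therefore, every exact warm-started sequence with bounded ratios converges.

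The next theorem limits how much of the trade-off reached at step $n$ can be lost afterwards.

**Theorem 3.5.** *Let the data be convex and satisfy (B). Let $\{x^{(n)}\}$ be an exact warm-started sequence with $t_{n+1}\le\rho t_n$ for all $n$. For $t_n\ge2\tau$, put*
$$\gamma_n=\gamma(t_n/2),\qquad R_n=\sum_i\big(z_i^{(n)}-\inf_Kf_i^{(\tau)}\big),\qquad q=(r-1)2^{r-1}.$$
*Then, for all $l\ge n$ and all $i$,*
$$f_i(x^{(l)})\le f_i(x^{(n)})+C_r\,\rho^{2^{r-1}}\gamma_n\big[\log_2(2+R_n/\gamma_n)\big]^q, \tag{3.14}$$
*where the last term is read as $0$ if $\gamma_n=0$. The same bound holds for the limit $y_i^*$.*

**Proof.** By (3.2) and (3.4),
$$f_i(x^{(l)})\le z_i^{(l)}\le f_i(x^{(n)})+2\gamma_n+\sum_{j\ge n}b_j .$$
Apply Lemma 3.3 to the sequence started at index $n$, for which $E_N=0$. If $\gamma_n>0$, take $J=\lceil\log_2(2+R_n/\gamma_n)\rceil$, so that $2^{-J}R_n\le\gamma_n$. If $\gamma_n=0$, let $J\to\infty$. □

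The numbers $R_n$ are bounded by Theorem 3.4. Under (C), the last term in (3.14) therefore tends to $0$, by Lemma 2.6(4).

We next show that the penalized problems need not be solved. One step of the projected gradient method [8, 11] for each parameter is enough.

**Theorem 3.6.** *Let the data be convex and satisfy (C). Let $P$ and all $f_i$ be differentiable, with $\ell$-Lipschitz gradients on $K$, where $\ell>0$. Put $\ell_n=\ell(1+t_n)$. Take $x^{(1)}\in K$, and for $n\ge2$ let*
$$x^{(n)}=\operatorname*{argmin}_{x\in K}\Big\{\max_i\langle\nabla f_i^{(t_n)}(x^{(n-1)}),x-x^{(n-1)}\rangle+\frac{\ell_n}{2}\|x-x^{(n-1)}\|^2\Big\}.$$
*If $\sum_n(t_{n+1}-t_n)^2/t_n<\infty$, then all conclusions of Theorem 3.4 hold. This applies in particular to $t_n=n^\alpha$ with $0<\alpha<1$.*

**Proof.** We may assume that $t_1\ge2\tau$. The hypothesis says that $\sum\theta_n^2t_n<\infty$. Hence $\sum\theta_n^2\ell_n<\infty$, and the ratios $t_{n+1}/t_n$ are bounded. It remains to verify (3.1) and (3.13).

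Fix $n\ge2$ and put $d=x^{(n)}-x^{(n-1)}$. By optimality, there is $\lambda\in\Delta$, supported on the indices attaining the maximum at $x^{(n)}$, such that $g=\langle\lambda,f^{(t_n)}\rangle$ satisfies
$$\langle\nabla g(x^{(n-1)})+\ell_nd,\ x-x^{(n)}\rangle\ge0\qquad(x\in K). \tag{3.15}$$
Taking $x=x^{(n-1)}$ gives $\max_i\langle\nabla f_i^{(t_n)}(x^{(n-1)}),d\rangle\le-\ell_n\|d\|^2$. The gradients of the $f_i^{(t_n)}$ are $\ell_n$-Lipschitz, so
$$f^{(t_n)}(x^{(n)})\le f^{(t_n)}(x^{(n-1)})-\frac{\ell_n}{2}\|d\|^2\,\mathbf 1. \tag{3.16}$$
This proves (3.1). Next, the Lipschitz bound, the convexity of $g$ and (3.15) give, for $x\in K$,
$$\begin{aligned}
g(x^{(n)})-g(x)&\le\langle\nabla g(x^{(n-1)}),x^{(n)}-x\rangle+\frac{\ell_n}{2}\|d\|^2\\
&\le\frac{\ell_n}{2}\big(\|x-x^{(n-1)}\|^2-\|x-x^{(n)}\|^2\big).
\end{aligned} \tag{3.17}$$

Every $x\in K$ with $g(x)\le g(a)$ lies in $X$. Taking $x=a$ in (3.17), we see that either $x^{(n)}\in X$ or $\|x^{(n)}-a\|\le\|x^{(n-1)}-a\|$. Thus the sequence is bounded. Let $H>0$ bound the diameter of the union of $X$ and the sequence. Since $\inf_Kg=\inf_Xg$, inequality (3.17) yields
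$$\omega_n\le g(x^{(n)})-\inf_Kg\le\ell_nH\|d\| .$$
So (3.16) implies
$$z_1^{(n)}\le z_1^{(n-1)}+b_{n-1}-\frac{\omega_n^2}{2H^2\ell_n}.$$
We sum over $n$ and use Lemma 3.3 with $J=1$. For a constant $C$ independent of $N$,
$$\sum_{n=2}^N\frac{\omega_n^2}{\ell_n}\le2H^2(R+B_N)\le C(1+E_N).$$
By the Cauchy–Schwarz inequality,
$$E_N\le\theta_1\omega_1+\Big(\sum_n\theta_n^2\ell_n\Big)^{1/2}\big(C(1+E_N)\big)^{1/2}.$$
Hence $E_N$ is bounded, which is (3.13). □

For example, if $D$ is the intersection of finitely many closed convex sets $D_j$, one may take $K=\mathbb R^k$ and $P=\sum_j\operatorname{dist}(\cdot,D_j)^2$. No regularity of the intersection is required.

We now turn to data that need be neither convex nor differentiable. Here local solutions of the penalized problems are allowed.

**Theorem 3.7.** *Let $K$, $f$ and $P$ be definable, and let $t_{n+1}\le\rho t_n$ for all $n$. Let $\{x^{(n)}\}$ be warm-started, with each $x^{(n)}$ a local weak efficient solution of $\mathrm{MOP}(K,f^{(t_n)})$. If $\{x^{(n)}\}$ and $\{t_nP(x^{(n)})\}$ are bounded, then $f(x^{(n)})$ converges and $t_nP(x^{(n)})\to0$.*

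*If (C) holds and the sequence is exact, both boundedness assumptions are automatic, and the limit belongs to $f(S)$.*

**Proof.** Let $M$ bound both $\|x^{(n)}\|$ and $t_np_n$. Let $\Sigma(t)$ be the set of local weak efficient solutions $x$ of $\mathrm{MOP}(K,f^{(t)})$ with $\|x\|\le M$ and $tP(x)\le M$. This family is definable and $x^{(n)}\in\Sigma(t_n)$, so $\Sigma(t)\ne\varnothing$ for all large $t$. By Theorem 2.5, there is a definable selection $\xi(t)\in\Sigma(t)$ with
$$p(t):=P(\xi(t))\ge\tfrac12\sup_{\Sigma(t)}P .$$
Put $y(t)=f(\xi(t))$. On some interval $[T,\infty)$, the function $p$ and all coordinates of $\xi$ and $y$ are monotone and of class $C^1$. Since $0\le p(t)\le M/t$, the function $p$ is nonincreasing there.

For $s$ slightly larger than $t$, the local weak efficiency of $\xi(t)$ gives
$$\max_i\big(y_i(s)-y_i(t)\big)\ge t\big(p(t)-p(s)\big).$$
Hence $-tp'(t)\le\sum_i|y_i'(t)|$. The right side is integrable, because each $y_i$ is monotone and bounded. Integration by parts gives
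$$\int_T^\infty p(t)\,dt\le M+\sum_i\int_T^\infty|y_i'(t)|\,dt<\infty .$$
As $p$ is nonincreasing, it follows that $tp(t)\to0$, and so $t_np_n\le2t_np(t_n)\to0$. Moreover, for $t_n\ge\rho T$,
$$b_n\le2(t_{n+1}-t_n)p(t_n)\le2\int_{t_n}^{t_{n+1}}p(s/\rho)\,ds .$$
Thus $\sum b_n<\infty$. By (3.2), the bounded sequence $z^{(n)}$ converges to some $y^*$, and so does $f(x^{(n)})$.

Finally, let (C) hold and let the sequence be exact. For each $n$, some $i$ satisfies $z_i^{(n)}\le f_i(a)$. So $x^{(n)}\in X$ for large $n$, and $t_np_n$ is bounded. Any cluster point lies in $D$ and has value $y^*$. If some $x\in D$ satisfied $f(x)<y^*$, then $f^{(t_n)}(x)<z^{(n)}$ for large $n$, contrary to exactness. Hence $y^*\in f(S)$. □

### 3.3. The sharpness of the results

We first determine which parameter sequences guarantee convergence.

**Theorem 3.8.** *Let $0<t_1<t_2<\cdots$ tend to $+\infty$. The following are equivalent.*

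1. *$\sup_nt_{n+1}/t_n<\infty$.*
2. *For all convex data satisfying (B) and every exact warm-started sequence, $f(x^{(n)})$ converges.*

*If (1) fails, then (2) fails for two linear objectives on a square, with a continuously differentiable penalty function.*

**Proof.** Theorem 3.4 shows that (1) implies (2). Suppose that (1) fails, and choose $n_1<n_2<\cdots$ with $\theta_{n_j}\ge2^{j+2}$. Put $d_n=2^{-n-1}+2^{-j-1}$ if $n=n_j$, and $d_n=2^{-n-1}$ otherwise. The numbers $s_n=\sum_{l\ge n}d_l$ decrease from $s_1=1$ to $0$.

Let $\pi(0)=0$ and $\pi(s_n)=1/t_n$, and let $\pi$ be affine on each $[s_{n+1},s_n]$. Then $\pi$ is continuous and increasing on $[0,1]$. Take
$$K=[0,1]^2,\quad D=[0,1]\times\{0\},\quad f(u,s)=(u-s,\,-u-s),\quad P(u,s)=\int_0^s\pi .$$
The mean of the two penalized objectives at $t_n$ is $-s+t_n\int_0^s\pi$, which is minimal at $s=s_n$. So $x^{(n)}=(u_n,s_n)$ lies in $S(t_n)$ for every $u_n\in[0,1]$.

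Since $p_n-p_{n+1}=\frac{d_n}2\big(\frac1{t_n}+\frac1{t_{n+1}}\big)$, condition (3.1) is equivalent to
$$|u_{n+1}-u_n|\le d_n\theta_n/2 .$$
The right side is at least $1$ when $n=n_j$. We may therefore let $u_n$ switch between $0$ and $1$ at each $n_j$, and keep it constant otherwise. Then $f(x^{(n)})$ diverges. □

The theorem on cluster points in [15, Theorem 3.4] needs only continuity of $f$. Continuity is not enough for convergence.

**Example 3.9.** Let $K=[0,1]^2$, $D=[0,1]\times\{0\}$, $P(u,s)=s$ and $t_n=2^n$. For $j\ge1$, let the $j$-th *sweep* list the points of $2^{-j}\mathbb Z\cap[0,1]$, in increasing order for odd $j$ and in decreasing order for even $j$. Concatenate the sweeps into a sequence $\{u_n\}$, and put $\delta_n=2^{-j}$ on the $j$-th sweep. Then $|u_{n+1}-u_n|\le\delta_{n+1}$. Define
$$g(u,s)=\inf_l\big(|u-u_l|+\delta_l+t_ls\big),\qquad f(u,s)=\big(u-g(u,s),\,-u-g(u,s)\big).$$
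Near a point with $s>0$, the infimum is a minimum of finitely many terms. Also, $g$ is nonnegative, upper semicontinuous, and zero on $D$. So $g$ and $f$ are continuous on $K$.

Let $x^{(n)}=(u_n,\delta_n/t_n)$. We claim that $g(x^{(n)})=2\delta_n$. The term $l=n$ equals $2\delta_n$. For $l>n$ we have $t_l\delta_n/t_n\ge2\delta_n$. For $l<n$, either $l$ lies in the same sweep and $|u_n-u_l|\ge\delta_n=\delta_l$, or it lies in an earlier sweep and $\delta_l\ge2\delta_n$. This proves the claim. Therefore
$$f^{(t_n)}(x^{(n)})=(u_n-\delta_n,\,-u_n-\delta_n),\qquad f^{(t_{n+1})}(x^{(n)})=(u_n,-u_n),$$
and (3.1) holds. For every $(u,s)\in K$,
$$\max_i\big(f_i^{(t_n)}(u,s)-f_i^{(t_n)}(x^{(n)})\big)=|u-u_n|+\delta_n+t_ns-g(u,s)\ge0 .$$
So the sequence is exact. Nevertheless, every point of the front $\{(u,-u):0\le u\le1\}$ is a cluster point of $f(x^{(n)})$.

To test the bound (3.14), we use the following construction.

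**Lemma 3.10.** *Let $\delta>0$ and $\rho>1$. Let $y^{(1)},\dots,y^{(N)}\in\mathbb R^r$ and $\lambda^{(1)},\dots,\lambda^{(N)}\in\Delta$ satisfy*
$$\langle\lambda^{(n)},y^{(l)}-y^{(n)}\rangle\ge\delta\quad(l\ne n),\qquad y^{(n+1)}\le y^{(n)}+(\rho-1)\delta\mathbf 1\quad(n<N).$$
*Then there is a problem with $K$ a polytope, $f$ and $P$ linear, and $\gamma(t)\le\delta$ for all $t>0$, which has an exact warm-started sequence for $t_n=\rho^n$ with $f(x^{(n)})=y^{(n)}$ for $n\le N$.*

**Proof.** In $\mathbb R^r\times\mathbb R$, put $x^{(n)}=(y^{(n)},\delta/t_n)$ and $\bar x^{(n)}=(y^{(n)}+\delta\mathbf 1,0)$ for $n\le N$. Let $K$ be the convex hull of all these points, and let $D$ be the convex hull of the $\bar x^{(n)}$. Set $f(y,s)=y$ and $P(y,s)=s$, and let $x^{(n)}=\bar x^{(N)}$ for $n>N$.

Replacing each $x^{(n)}$ by $\bar x^{(n)}$ in a convex combination raises each objective by at most $\delta$. Hence $\gamma\le\delta$. For $n\le N$, the linear function $\langle\lambda^{(n)},f^{(t_n)}\rangle$ is at least $\langle\lambda^{(n)},y^{(n)}\rangle+\delta$ at all the generating points, with equality at $x^{(n)}$ and $\bar x^{(n)}$. Thus $x^{(n)}\in S(t_n)$, and $\bar x^{(N)}\in S(t)$ for $t\ge t_N$.

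For $n<N$, condition (3.1) reads $y^{(n+1)}+\delta\mathbf 1\le y^{(n)}+\rho\delta\mathbf 1$, which is assumed. For $n\ge N$ it is immediate. □

**Example 3.11.** *For $r\ge2$, the exponent $2^{r-1}$ of $\rho$ in (3.14) cannot be lowered.*

Let $m=r-1$, and let $M\ge2$ be an integer. Put $M_i=M^{2^{i-1}}$, $N_0=1$ and $N_i=M_1\cdots M_i$, so that $M_i=MN_{i-1}$. For integers $0\le n<N_m$ and $1\le i\le m$, let
$$u_i(n)=\operatorname{dist}(n,2N_i\mathbb Z)/N_{i-1}\in[0,M_i],$$
and let $\beta_i(n)\in\{0,1\}$ be the parity of $\lfloor n/N_i\rfloor$. Define $\zeta(n)\in\mathbb R^m$ by
$$\zeta_1=2^mu_1+\sum_{i=1}^m2^{i-1}\beta_i,\qquad\zeta_i=u_i\quad(i\ge2).$$

We claim that $\|\zeta(l)-\zeta(n)\|\ge1$ for $l\ne n$. Suppose that $\|\zeta(l)-\zeta(n)\|<1$. Since $\zeta_1$ and $u_1$ take integer values, $u_1$ and all $\beta_i$ agree at $l$ and $n$. In particular, $|u_i(l)-u_i(n)|<1$ for all $i$. If $|l-n|<N_i$, then $\lfloor l/N_i\rfloor$ and $\lfloor n/N_i\rfloor$ differ by at most one and have the same parity, so they are equal. It follows that
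$$|l-n|=N_{i-1}|u_i(l)-u_i(n)|<N_{i-1}.$$
Starting from $i=m$ and descending, we reach $l=n$. This proves the claim.

With $\zeta=\zeta(n)$, put
$$y^{(n+1)}=\big(-M_1\zeta_1,\dots,-M_m\zeta_m,\ \|\zeta\|^2\big),\qquad \mu^{(n+1)}=\Big(\frac{2\zeta_1}{M_1},\dots,\frac{2\zeta_m}{M_m},\ 1\Big).$$
Then, for $l\ne n$,
$$\langle\mu^{(n+1)},y^{(l+1)}-y^{(n+1)}\rangle=\|\zeta(l)-\zeta(n)\|^2\ge1 .$$
Let $\kappa=2^r$. We have $0\le\zeta_i\le\kappa M_i$ and $|\zeta_i(n+1)-\zeta_i(n)|\le\kappa/N_{i-1}$. Hence the coordinates of each $\mu^{(n)}$ sum to at most $1+2m\kappa$, and consecutive vectors $y^{(n)}$ differ by at most $2m\kappa^2M$ in each coordinate.

Given a large $\rho$, set
$$\delta=\frac1{1+2m\kappa},\qquad M=\Big\lfloor\frac{(\rho-1)\delta}{2m\kappa^2}\Big\rfloor .$$
Lemma 3.10 applies with $N=N_m$ and with $\mu^{(n)}$ normalized to lie in $\Delta$. The last objective rises from $0$ to at least
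$$(M_m-1)^2\ge M^{2^{r-1}}/4\ge\rho^{2^{r-1}}/C_r .$$
Here $\gamma_1\le1$ and $R_1\le C_r\rho^{2^{r-1}}$. So $\gamma_1[\log_2(2+R_1/\gamma_1)]^q$ is at most $C_r(\ln\rho)^q$, and (3.14) fails for large $\rho$ with any smaller exponent of $\rho$.

**Example 3.12.** *The logarithmic factor in (3.14) cannot be omitted.*

Let $r=2$ and $y^{(n)}=(e^{N-n},n)$ for $1\le n\le N$. Let $\lambda^{(n)}\in\Delta$ be proportional to $(e^{n-N},1)$. For $l\ne n$,
$$\langle\lambda^{(n)},y^{(l)}-y^{(n)}\rangle\ge\tfrac12\big(e^{n-l}-1+l-n\big)\ge\frac1{2e}>\frac16 .$$
Lemma 3.10 applies with $\delta=1/6$ and $\rho=7$. The second objective rises by $N-1$, which is arbitrarily large, although $\gamma\le1/6$.

## 4. Conclusion

For convex data with penalized objectives bounded below, a warm start makes the exterior penalty method settle on one objective vector (Theorem 3.4). This is guaranteed precisely when the ratios $t_{n+1}/t_n$ are bounded (Theorem 3.8). Under the hypotheses of Luong and An, all cluster points of such a sequence therefore have the same value, and for strictly convex objectives they coincide. Without convexity the statement is false, but it remains true for coercive definable data.

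Two questions remain. We have not determined the best power of the logarithm in (3.14). Also, we have proved convergence of the points in Theorem 3.6 only for strictly convex objectives, and it would be useful to know which weaker assumptions suffice for that explicit method.
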